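# MODIFIED COMPLETE EXPECTED IMPROVEMENT MISSES THE OPTIMAL RATE FOR THREE OR MORE NORMAL ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified complete expected improvement algorithm is known to learn the static budget allocation with the best error exponent. We study the exponent of the algorithm itself, for independent normal samples with known variances and selection by the largest sample mean. With $M\ge3$ alternatives and a unique best, it is always strictly below the static optimum. With three distinct means, it is exactly half of the smallest optimal two-alternative exponent. For $M\ge 3$ equally spaced means with a common variance, we find it in closed form: it is of order $2^{-M/2}$, and smaller than the exponent of equal allocation. For arbitrary distinct means with a common variance, an explicit formula is correct within a factor of three, and is asymptotically exact as $M\to\infty$ if the ratio of the largest to the smallest gap is $o(2^{M/4})$. If the best mean is unique and the second-best is repeated, the error probability after $n$ samples is $n^{-1/2+o(1)}$.

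*Keywords:* Ranking and selection; expected improvement; error exponent; adaptive sampling

2020 Mathematics Subject Classification: Primary 60F10; Secondary 62F07, 93E35

## 1. Introduction

Ranking and selection asks for the largest of $M$ unknown means $\mu_1>\mu_2\ge\dots\ge\mu_M$. Each sample of alternative $j$ is an independent $\mathcal N(\mu_j,\lambda_j^2)$ variable. A total of $n$ samples is taken, and the alternative with the largest sample mean is selected. The aim is to make the probability $P_n$ of incorrect selection small.

Glynn and Juneja [5] found the fixed sampling proportions under which $P_n$ has the largest exponential decay rate, $\Gamma^*$. These proportions depend on the unknown means, and much subsequent work has sought sequential rules that learn them. Classic expected improvement [7] does not [15], and top-two methods with a fixed parameter do so when it is chosen correctly [13], [14]. Chen and Ryzhov [2] combined the complete expected improvement criterion of Salemi *et al.* [16] with a balance test. They proved that the resulting algorithm, mCEI, learns the optimal proportions without tuning. The balancing principle was later extended to general distributions [3].

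The reason for learning these proportions is to make $P_n$ small. As Chen and Ryzhov point out in their conclusion, however, the rate of a static allocation need not carry over to an algorithm that converges to it. This leaves open the question of how fast mCEI actually converges.

We give four results on this question, all for known variances and $M\ge3$.

- The exponent of mCEI is strictly smaller than $\Gamma^*$ on every problem.
- For three distinct means and arbitrary variances, it equals $\min_{i<j}(\mu_i-\mu_j)^2/(4(\lambda_i+\lambda_j)^2)$.
- For distinct means and a common variance, we determine it within a factor of three. The formula is exact when the smallest gap is one of the last two, and asymptotically exact for large $M$ unless the gaps differ by exponentially large factors. For equally spaced means the exponent is of order $2^{-M/2}$, although $\Gamma^*$ stays bounded away from zero.
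- If $\mu_2=\mu_3$, as in the classical slippage configuration, then $P_n=n^{-1/2+o(1)}$.

The closest work is by Li and Wan [12]. For known variances, they show that tied inferior means force a zero exponent on every consistent procedure that learns the optimal proportions, and that some such procedure has a positive exponent when the means are distinct. They examine mCEI numerically. Komiyama *et al.* [9, Appendix C] had observed that close inferior means can make the exponent of such procedures small. General lower bounds [1], [4], [6] give settings in which every procedure falls short on *some* problem, and Wang *et al.* [17] bound the exponents of adaptive elimination rules. These results do not determine the exponent of mCEI for distinct means.

The use of a very poor initial observation to starve an alternative goes back at least to Wu and Zhou [18]; see also [8]. We add two mechanisms. First, a starved *inferior* alternative can take the lead just before the budget runs out, at negligible extra cost. Second, whenever a starved alternative takes the lead, the balance test gives it about $\sqrt2$ times the samples of the previous leader (for equal variances). A succession of such changes magnifies one early deviation exponentially. The matching bounds come from decomposing the cost of a sample path over the gaps between the means.

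## 2. Preliminaries

Let $N_j=N_j(t)$ and $\theta_j=\theta_j(t)$ be the sample size and sample mean of alternative $j$ after $t$ samples in total. We drop $t$ when it is clear. The *leader* is $\ell=\arg\max_j\theta_j$, and the other alternatives are *challengers*. The means are fixed, $P_n$ is the probability that the leader at stage $n$ is not 1, and

$$\Gamma^-=\liminf_{n\to\infty}-\frac1n\log P_n,\qquad \Gamma^+=\limsup_{n\to\infty}-\frac1n\log P_n .$$

We use the result of [5] in the following normalization. Let $S$ contain at least two alternatives, with means $(\nu_i)_{i\in S}$ having a unique maximum at $\ell$. Among allocations $m$ satisfying

$$Z_i(m):=\frac{(\nu_\ell-\nu_i)^2}{\lambda_i^2/m_i+\lambda_\ell^2/m_\ell}\ge1,\qquad i\in S\setminus\{\ell\},$$

the total $\sum_i m_i$ is minimized by the unique positive solution of

$$Z_i(m)=1\quad(i\ne\ell),\qquad (m_\ell/\lambda_\ell)^2=\sum_{i\ne\ell}(m_i/\lambda_i)^2. \tag{2.1}$$

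For $\nu=\mu$, call this minimal total $T_S$, and write $T$ when $S$ contains all alternatives. Then $\Gamma^*=1/(2T)$. In particular, $T_{\{i,j\}}=(\lambda_i+\lambda_j)^2/(\mu_i-\mu_j)^2$.

The letters $c$ and $C$, without subscripts, denote positive constants that may depend on the problem but not on the budget.

## 3. Algorithm and main results

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $f(z)=z\Phi(z)+\phi(z)$. The complete expected improvement of a challenger $j$ is

$$v_j=s_jf(-z_j),\qquad s_j^2=\frac{\lambda_j^2}{N_j}+\frac{\lambda_\ell^2}{N_\ell},\qquad z_j=\frac{\theta_\ell-\theta_j}{s_j}.$$

**Algorithm 3.1.** (*mCEI* [2].) Sample each alternative once, then repeat the following.

- Sample the leader if
$$(N_\ell/\lambda_\ell)^2<\sum_{j\ne\ell}(N_j/\lambda_j)^2. \tag{3.1}$$
- Otherwise, sample a challenger with the largest $v_j$. We call this a *challenger step*.

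**Theorem 3.1.** (Strict suboptimality.) *For every $M\ge3$, all means with a unique maximum, and all variances, $\Gamma^+<\Gamma^*$.*

**Theorem 3.2.** (Three alternatives.) *If $M=3$ and the means are distinct, then*

$$\lim_{n\to\infty}-\frac1n\log P_n=\min_{i<j}\frac{(\mu_i-\mu_j)^2}{4(\lambda_i+\lambda_j)^2}.$$

With a common variance $\lambda^2$, equal allocation has exponent $(\mu_1-\mu_2)^2/(4M\lambda^2)$. For $M=3$ it therefore beats mCEI on every such problem.

For the next result, let $\Delta_j=\mu_{j-1}-\mu_j$ and $\delta=\min_j\Delta_j$. Put $\omega=(1+\sqrt2)/2$ and, for $j\ge3$,

$$w_j=2+\sum_{r=1}^{j-3}2^{r/2}=\omega2^{j/2}-\sqrt2,\qquad x_j=2+\frac2{j-2},\qquad c_j=w_jx_j .$$

The $c_j$ increase from $c_3=8$. Since $w_j\ge\sqrt2(j-2)$ and $x_j\le4$,

$$2\omega2^{j/2}\le c_j\le4\omega2^{j/2}. \tag{3.2}$$

**Theorem 3.3.** (Common variance.) *Let $M\ge3$, let the means be distinct, and let $\lambda_j=\lambda$ for all $j$. Define*

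$$\gamma=\min_{2\le j\le M}\frac{\Delta_j^2}{2\lambda^2c_{\min(j+1,M)}}.$$

(a) *We have $\gamma/3\le\Gamma^-\le\Gamma^+\le\gamma$.*

(b) *We have $\Gamma^-\ge\delta^2/(2\lambda^2c_M)$. If $\delta=\Delta_{M-1}$ or $\delta=\Delta_M$, then*

$$\lim_{n\to\infty}-\frac1n\log P_n=\gamma=\frac{M-2}{M-1}\cdot\frac{\delta^2}{4\lambda^2\,(\omega2^{M/2}-\sqrt2)}.$$

(c) *For each $\varepsilon>0$ there is an $\eta>0$, depending only on $\varepsilon$, such that $\gamma\lambda^2\le\eta\delta^2$ implies $\Gamma^-\ge(1-\varepsilon)\gamma$. In particular, $\Gamma^\pm/\gamma\to1$ along any sequence of problems with $M\to\infty$ and $\Delta_M/\delta=o(2^{M/4})$.*

To compare $\gamma$ with $\Gamma^*$, take $m_1=2$ and $m_j=1/((j-1)^2-\frac12)$ for $j\ge2$, in units of $\lambda^2/\delta^2$. This allocation is feasible and has total at most $19/4$, so $\Gamma^*\ge2\delta^2/(19\lambda^2)$. As $\gamma\le\delta^2/(16\lambda^2)$, mCEI obtains less than 60% of the optimal exponent on every problem covered by Theorem 3.3. With 40 equally spaced means, equal allocation has an exponent more than 30,000 times that of mCEI.

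**Theorem 3.4.** (Tie for second place.) *If $\mu_1>\mu_2=\mu_3$, then $P_n=n^{-1/2+o(1)}$ for all variances.*

The proofs of Theorems 3.1–3.3 use the choice of challenger only through Lemma 4.1(b). They therefore also cover the rule that uses (3.1) and minimizes $z_j$, the Gaussian form of the method in [3].

## 4. Proofs of the main results

We begin with two elementary properties of the algorithm.

**Lemma 4.1.** (a) *At every stage, $N_j/\lambda_j\le(\sum_{i\ne j}(N_i/\lambda_i)^2)^{1/2}+C$ for all $j$.*

(b) *If $j$ is chosen at a challenger step, then every challenger $i$ satisfies $N_i/\lambda_i\le N_\ell/\lambda_\ell$ and*
$$z_j^2\le z_i^2+\log N_\ell+C.$$

*Proof.* The first claim in (b) holds because (3.1) fails. Thus (a) holds with $C=0$ just before $j$ is sampled, whether as leader or challenger, and (a) follows.

The ratio $f(-z)/\phi(z)=\int_0^\infty ye^{-zy-y^2/2}\,dy$ decreases in $z$. If $z_j>z_i$, then
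$$1\le v_j/v_i\le(s_j/s_i)e^{-(z_j^2-z_i^2)/2}.$$
Since $s_j/s_i\le C\sqrt{N_\ell}$, this proves (b). □

All our upper bounds on $\Gamma^+$ come from the next lemma, proved in Appendix A.1. It describes a run in which $h_1,\dots,h_k$ are starved and then sampled in turn.

**Lemma 4.2.** *Let $S,\nu,\ell,m$ be as in (2.1), and let $h_1,\dots,h_k$, $k\ge1$, be the alternatives outside $S$. For $1\le r<k$, put $\nu_{h_r}=\mu_{h_r}$ and $m_{h_r}=2^{r/2}m_\ell\lambda_{h_r}/\lambda_\ell$, and suppose that*

$$\nu_{h_r}-\nu_i>\big(\lambda_i^2/m_i+\lambda_{h_r}^2/m_{h_r}\big)^{1/2},\qquad i\in S\cup\{h_1,\dots,h_{r-1}\}. \tag{4.1}$$

*Then*

$$\Gamma^+\le\frac{k+\sum_{i\in S}m_i(\nu_i-\mu_i)^2/\lambda_i^2}{2\sum_{i\ne h_k}m_i}.$$

For the lower bounds, we inspect a run at no more than $M+1$ *checkpoints*. These are the stage $n$ and, for each alternative, the stage at which it was last chosen after initialization. The counts at the checkpoints cut the observations of alternative $i$ into blocks. Let $\xi_i$ be the step function on $(0,N_i(n)]$ that equals the block average on each block. At a checkpoint, $\theta_i$ is the average of $\xi_i$ over $(0,N_i]$.

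Define the *energy* relative to a vector $\nu$ by
$$E(\nu)=\sum_i\lambda_i^{-2}\int(\xi_i-\nu_i)^2.$$
With counts and sample means taken at stage $n$,

$$E(\mu)-E(\nu)=\sum_i\frac{N_i}{\lambda_i^2}\big[(\theta_i-\mu_i)^2-(\theta_i-\nu_i)^2\big]. \tag{4.2}$$

**Lemma 4.3.** *Suppose that $n\le\kappa E(\mu)+o(n)$, uniformly over runs with incorrect selection and $E(\mu)\le n/\kappa$. Then $\Gamma^-\ge1/(2\kappa)$.*

*Proof.* For fixed block endpoints, $E(\mu)$ is chi-square with at most $M(M+1)$ degrees of freedom. There are at most $n^{M(M+1)}$ choices of endpoints. Apply a union bound. □

To check the hypothesis, it suffices to consider a sequence of such runs with $n\to\infty$. Divide counts and energies by $n$, and each $z_j$ by $\sqrt n$. Pass to a subsequence on which the counts and energies converge and each case distinction has a fixed outcome. The error terms in Lemma 4.1 then vanish, as does the difference between $N_j$ at its own checkpoint and $N_j(n)$. **We omit these vanishing terms in all energy calculations.** Bounds on an alternative that is never chosen after initialization are trivial. The calculations are homogeneous, so we may choose units for the means and for the energy.

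### 4.1. Proof of Theorem 3.1

Let $S$ omit one alternative and have a unique best element $\ell$. We first show that

$$\Gamma^+\le\frac{M-2}{M-1}\cdot\frac1{2T_S}. \tag{4.3}$$

Let $m$ solve (2.1) for the true means. Write $\sigma_i^2=\lambda_i^2/m_i$ and $D_i=\mu_\ell-\mu_i$, so that $D_i^2=\sigma_i^2+\sigma_\ell^2$ for $i\ne\ell$. Let $D=\min_{i\ne\ell}D_i$ and $a=\mu_\ell-\sigma_\ell^2/D$. Then $0\le a-\mu_i\le\sigma_i^2/D_i$ for $i\ne\ell$, whence

$$V:=\sum_{i\in S}\frac{(\mu_i-a)^2}{\sigma_i^2}\le\frac{\sigma_\ell^2}{D^2}+\sum_{i\in S\setminus\{\ell\}}\Big(1-\frac{\sigma_\ell^2}{D_i^2}\Big)\le M-2 .$$

Apply Lemma 4.2 with $k=1$ and $\nu_i=a+s(\mu_i-a)$, for which the solution of (2.1) is $m/s^2$. It gives $\Gamma^+\le(s^2+(1-s)^2V)/(2T_S)$. Taking $s=(M-2)/(M-1)$ proves (4.3).

For $j\ge2$, let $S_j$ omit $j$, and let $m^{(j)}$ be its optimal allocation, extended by zero at $j$. Each $Z_i$ is concave and homogeneous, hence superadditive, and it increases strictly in $m_1$. The allocation $\sum_{j\ge2}m^{(j)}/(M-2)$ therefore has $Z_i>1$ for every $i\ge2$. It follows that

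$$T<\frac1{M-2}\sum_{j\ge2}T_{S_j}\le\frac{M-1}{M-2}\max_{j\ge2}T_{S_j}.$$

Together with (4.3), this completes the proof.

### 4.2. Proof of Theorem 3.2

The upper bound is (4.3), applied to each pair. For the lower bound, normalize so that $|\mu_i-\mu_j|\ge\lambda_i+\lambda_j$ for all pairs. We show that incorrect selection implies $n\le2E(\mu)$.

Let $J\ne1$ be selected, let $k$ be the third alternative, and put $\rho_i=N_i(n)/\lambda_i$. By Lemma 4.1(a), the $\rho_i$ satisfy the triangle inequalities. Let $L$ be the average of $\mu_1,\mu_J$ with weights $\rho_1/\lambda_1,\rho_J/\lambda_J$, and set

$$\alpha=\mu_1-L,\quad\beta=L-\mu_J,\quad g=L-\mu_k,\quad q=\frac{\rho_1\alpha}{\lambda_1}=\frac{\rho_J\beta}{\lambda_J}.$$

Suppose first that $g\le0$, so that $J=3$. Then
$$E(\mu)\ge\min_y\Big[\frac{\rho_3}{\lambda_3}(y-\mu_3)^2+\sum_{i=1,2}\frac{\rho_i}{\lambda_i}(\mu_i-y)_+^2\Big].$$
Since $L\le\mu_2$, the minimum is attained at some $y\le\mu_2$, where the positive parts can be dropped. Write $\rho$ as a nonnegative combination of $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$. For each pair, Cauchy–Schwarz gives
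$$(\mu_i-y)^2/\lambda_i+(\mu_j-y)^2/\lambda_j\ge\lambda_i+\lambda_j.$$
Summing yields $E(\mu)\ge n$.

Now suppose that $g>0$. Put $\nu_1=\nu_J=L$ and $\nu_k=\mu_k$. By (4.2),

$$E(\mu)-E(\nu)=q(\alpha+\beta)+2q(\theta_J-\theta_1)\ge q(\lambda_1+\lambda_J)=\rho_1\alpha+\rho_J\beta. \tag{4.4}$$

We claim that there are $r_i\in[0,\rho_i]$, $i\in\{1,J\}$, with $r_1+r_J=\rho_k$ and

$$2E(\nu)\ge\sum_{i=1,J}\frac{r_ig^2}{\lambda_i+\lambda_k}. \tag{4.5}$$

Consider the checkpoint of $k$. If $k$ is the leader, (3.1) lets us choose $r_i\le N_i/\lambda_i$ with sum $\rho_k$. Since $(L-\theta_i)+(\theta_k-\mu_k)\ge g$, Cauchy–Schwarz gives (4.5), even without the factor 2.

Otherwise, let $\ell$ be the leader and $i$ the other challenger. Put $y_j=\sqrt{N_j}(\theta_j-\nu_j)/\lambda_j$, so that $\sum_j y_j^2\le E(\nu)$. Because $\nu_i=\nu_\ell$, we have $z_k\le z_i\le((y_\ell)_+^2+y_i^2)^{1/2}$. Thus
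$$g/s_k\le z_k+\big((-y_\ell)_+^2+y_k^2\big)^{1/2}\le\sqrt{2E(\nu)} .$$
As $s_k^2\le(\lambda_\ell+\lambda_k)/\rho_k$, this is (4.5) with $r_\ell=\rho_k$.

Let $e_i=\rho_i-r_i$. The triangle inequalities give $e_1+e_J\le2\min(\rho_1,\rho_J)$, and
$$n=\sum_{i=1,J}\big[\lambda_ie_i+r_i(\lambda_i+\lambda_k)\big].$$
Also, $g^2/(\lambda_1+\lambda_k)\ge2g-\lambda_1-\lambda_k\ge\lambda_1+\lambda_k-2\alpha$. By (4.4) and (4.5), it remains to prove

$$2e_1\alpha+2\rho_J\beta+\frac{r_Jg^2}{\lambda_J+\lambda_k}\ge\lambda_1e_1+\lambda_Je_J+r_J(\lambda_J+\lambda_k). \tag{4.6}$$

If $J=3$, then $\beta\ge g+\lambda_2+\lambda_3$, so $2\rho_3\beta\ge e_1g+2\rho_3(\lambda_2+\lambda_3)$. Since $\alpha+g\ge\lambda_1$, (4.6) follows.

If $J=2$, then $g\ge\lambda_2+\lambda_3$, which deals with the terms in $r_2$. When $\beta\ge\lambda_2$, use $2\rho_2\beta\ge(e_1+e_2)\beta$ and $\alpha+\beta\ge\lambda_1$. When $\beta<\lambda_2$, we have $\alpha>\lambda_1$ and $q\ge\rho_1$, so $2\rho_2\beta=2q\lambda_2\ge\lambda_2e_2$. In both cases (4.6) holds, and Lemma 4.3 completes the proof.

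### 4.3. Proof of Theorem 3.3

Take $\lambda=1$. We first prove that $\Gamma^+\le\gamma$. Let $j$ attain the minimum defining $\gamma$, and let $k=\min(j-1,M-2)$.

- If $j<M$, take $S=\{j-1,\dots,M-1\}$ and $h_k=M$.
- If $j=M$, take $S=\{M-1,M\}$ and $h_k=1$.

In both cases let $h_r=j-1-r$ for $r<k$. Put $d=\Delta_j/(k+1)$. Obtain $\nu$ by moving each of $\mu_{j-1},\mu_j$ a distance $kd/2$ toward the other, leaving a gap $d$. Then $\ell=j-1$, and (2.1) gives
$$m_\ell\ge\bar m:=(m_\ell+m_j)/2\ge2/d^2.$$

For $0\le r\le k-2$, the choice of $j$ and (3.2) imply
$$\Delta_{j-1-r}^2\ge\Delta_j^2\,c_{j-r}/c_{k+2}\ge2^{-(r+3)/2}\Delta_j^2>2^{-r/2}d^2 .$$
This verifies (4.1) between each new leader and the preceding one. For the remaining $i$ it follows by induction, since successive leaders have larger means and larger counts. Lemma 4.2 gives

$$\Gamma^+\le\frac{k+\bar mk^2d^2/2}{2\bar mw_{k+2}}\le\frac{k(k+1)d^2}{4w_{k+2}}=\frac{\Delta_j^2}{2c_{k+2}}=\gamma .$$

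The lower bounds use two further lemmas, proved in Appendices A.2 and A.3. The first turns incorrect selection into a tie between the two largest reference means. In both, counts are taken at stage $n$ and indexed by the new labels, and
$$U_j=\Big(\sum_{i\ge j}N_i^2\Big)^{1/2}.$$

**Lemma 4.4.** *If selection is incorrect, there are a vector $\nu$ and a relabeling with $\nu_1=\nu_2>\nu_3>\dots>\nu_M$ for which the following hold. The gaps $g_j=\nu_{j-1}-\nu_j$, $j\ge3$, satisfy $g_j\ge\min(\Delta_{j-1},\Delta_j)$. Moreover, $E(\nu)\le E(\mu)$ and*

$$n\le\frac4{\delta^2}\big(E(\mu)-E(\nu)\big)+U_3+\sum_{j\ge3}N_j. \tag{4.7}$$

**Lemma 4.5.** *Let $\nu_1=\nu_2>\nu_3>\dots>\nu_M$. In each statement, $j$ ranges over $3,\dots,M$.*

(a) *If all $g_j^2\ge2\omega2^{j/2}$, then $\omega2^{j/2}U_j\le3E(\nu)$ for all $j$.*

(b) *If all $g_j\ge1$, then $U_j\le2^{(M-j)/2}x_ME(\nu)$ for all $j$.*

(c) *The constant 3 in (a) can be replaced by $1+\varepsilon$ if $\min_jg_j$ exceeds a number depending only on $\varepsilon$.*

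To combine them, we show that

$$U_j\le2^{(M-j)/2}Q\ \text{ for all }j\ge3\quad\Longrightarrow\quad U_3+\sum_{j\ge3}N_j\le w_MQ. \tag{4.8}$$

Let $b_M=Q$ and $b_j=2^{(M-1-j)/2}Q$ for $j<M$. The hypothesis says that every tail sum of $N_j^2-b_j^2$ is nonpositive. Since $1/b_j$ is nondecreasing, summation by parts gives $\sum_{j\ge3}(N_j^2-b_j^2)/b_j\le0$. Now sum the inequalities $N_j\le b_j+(N_j^2-b_j^2)/(2b_j)$ and add $U_3\le b_2$.

For part (b) of the theorem, normalize $\delta=1$. Lemma 4.5(b), (4.7) and (4.8) give $n\le c_ME(\mu)$.

For parts (a) and (c), normalize $2\gamma=1$. Then $\delta^2\ge8$ and $g_j^2\ge c_j\ge2\omega2^{j/2}$. Since $w_M\le\omega2^{M/2}$, we obtain $n\le3E(\mu)$. We obtain $n\le(1+\varepsilon)E(\mu)$ if $\delta^2\ge1/(2\eta)$ is large enough. Lemma 4.3 completes the proof.

### 4.4. Proof of Theorem 3.4

Let $X_i(N)$ be the sum of the first $N$ standardized errors of alternative $i$, and let $a_i=\max_{N\le n}|X_i(N)|/\sqrt N$.

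For the lower bound on $P_n$, suppose that the first observation of alternative 1 is below $-\lambda_1\sqrt{(1+\varepsilon)\log n}$ and that $a_i\le(\log n)^{1/4}$ for all $i\ne1$. By the law of the iterated logarithm, this has probability $n^{-(1+\varepsilon)/2+o(1)}$. While $N_1=1$, alternative 1 is not the leader. At least one of 2 and 3 is a challenger $i$, with $z_i\le2(\log n)^{1/4}$. Uniformly in $1\le N_\ell\le n$,
$$z_1^2\ge\frac{(1+\varepsilon-o(1))\log n}{1+C/N_\ell}>z_i^2+\log N_\ell+C .$$
By Lemma 4.1, alternative 1 is not sampled again, and selection is incorrect.

For the upper bound, we may assume that all $a_i\le3\sqrt{\log n}$, since this fails with probability $O(1/n)$. Suppose that $J\ne1$ is selected. At every challenger step, the chosen $j$ has $z_j\le C\sqrt{\log n}$. Indeed, if $\ell\ne1$ then $z_1\le a_1+a_\ell$. If $\ell=1$ then $z_J\le2(a_1+a_J)$, because $\lambda_1^2/N_1+\lambda_J^2/N_J$ is nonincreasing and $\theta_J(n)\ge\theta_1(n)$.

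Let $B$ be the largest count that any alternative has when chosen as a challenger, with $B=1$ if there is no such step. Fix a large integer $K$, put $t_r=\lfloor n^{r/K}\rfloor$, and let $r_0\ge1$ be minimal with $B\le t_{r_0}$.

If $r_0>1$, consider a step attaining $B$. There $s_j\le C/\sqrt B$, so the bound on $z_j$ forces $\mu_j=\mu_\ell<\mu_1$. Since $\theta_1\le\theta_\ell$, we get $N_1\le C\log n$. Now $v_1\le v_j\le C/\sqrt B$ and $f(-z)\ge c\phi(z)/(1+z^2)$ give
$$X_1(N_1)^2/N_1\ge z_1^2\ge\log t_{r_0-1}-C\log\log n .$$
This implies an event involving only the first $C\log n$ observations of alternative 1, of probability at most $n^{-(r_0-1)/(2K)+o(1)}$.

For later stages we use a running-minimum argument of the kind used for greedy procedures in [11]. The set $\{i:N_i>B\}$ is constant on all but at most $M$ of the intervals $[t_r,t_{r+1}]$, $r_0\le r<K$. Take an interval on which it is constant. By Lemma 4.1(a), two alternatives have counts at least $ct_{r+1}$ at its end. Both are sampled only as leaders during the interval, so the smaller of their sample means is nonincreasing. Let $i$ be one of the two with the smaller true mean. Then $\theta_i\ge\mu_i-C\sqrt{\log n/t_{r+1}}$ throughout the interval. Consequently,

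$$X_i(t_r+s)-X_i(t_r)+Cs\sqrt{\log n/t_{r+1}}\ge-C\sqrt{t_r\log n},\qquad0\le s\le t_{r+1}/\log n. \tag{4.9}$$

A standard Gaussian walk stays above $-y$ for $m$ steps with probability at most $C(1+y)/\sqrt m$; see [10, Section 5.1]. The likelihood ratio that removes the drift in (4.9) has all moments bounded uniformly in $n$. By Hölder's inequality, (4.9) has probability at most $n^{-1/(2K)+o(1)}$.

For fixed choices of $r_0$, the intervals and the alternatives, all these events involve disjoint observations. The number of choices does not depend on $n$. Hence $P_n\le n^{-1/2+(M+1)/(2K)+o(1)}$, and letting $K\to\infty$ completes the proof.

## 5. Conclusion

For three or more normal alternatives with known variances, mCEI learns the optimal allocation but never attains its rate. With a common variance, the gap at rank $j$ enters the exponent with a weight of order $2^{-j/2}$, so the worst alternatives can determine the rate. This weight comes from (3.1), the same test that removes the need for tuning.

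These results concern rare events and do not contradict good performance at moderate budgets. For $M\ge4$ and distinct means outside Theorem 3.3(b), we have not determined the exact exponent or proved that $\Gamma^-=\Gamma^+$. Lemma 4.2 supplies candidates for that problem.

## Appendix A. Additional proofs

### A.1. Proof of Lemma 4.2

Fix a small $\varepsilon>0$ and a large $b$. Write $o_\varepsilon(1)$ for terms that vanish when $b\to\infty$ and then $\varepsilon\to0$. Let $\nu_{h_k}$ be a number exceeding all the other $\nu_i$. Consider observation sequences with the following properties.

- For $i\in S$, every running average is within $\varepsilon$ of $\nu_i$.
- The first observation of $h_r$ is within 1 of $-(1+r\varepsilon)\lambda_{h_r}\sqrt b$. Every running average of its later observations is within $\varepsilon$ of $\nu_{h_r}$.

All estimates below are uniform over these sequences. Call $h_r$ *hidden* while it has one observation. A hidden alternative has $z_{h_r}\ge c\sqrt b$. When the leader's count is of order $b$, it has $z_{h_r}=(1+r\varepsilon+o(1))\sqrt b$. Let $\tau_r$ be the $r$th stage at which a hidden alternative is chosen.

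Until $\tau_1$, the leader is $\ell$, and the square roots of the two sides of (3.1) differ by $O(1)$. Challengers in $S$ satisfy $z_i^2=(1+O(\varepsilon))Z_i(N)$, which is of order $\min(N_i,N_\ell)$. Lemma 4.1(b) shows that all counts in $S$ are of order $b$ at $\tau_1$. It also shows that $h_1$ is chosen then, and that $Z_i(N(\tau_1))\ge(1-O(\varepsilon))b$.

For the reverse inequality, let $t$ be the last stage before $\tau_1$ at which challenger $i\in S$ is chosen. At $t$, the value $Z_i$ is at most $1+O(\varepsilon)$ times both $b$ and every other $Z_{i'}$. Let $R=N_\ell(\tau_1)/N_\ell(t)$. If no other challenger is chosen in between, then $R=1+o(1)$. Otherwise, balance implies that some challenger $i'$ chosen later increases its count by a factor of at least $R-o(1)$. Then $Z_{i'}$ grows by at least that factor, while $Z_i$ grows by at most $R+o(1)$. Backward induction over the last sampling times gives $Z_i(N(\tau_1))\le(1+O(\varepsilon))b$. By compactness and uniqueness in (2.1),
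$$N_i(\tau_1)=(m_i+o_\varepsilon(1))b,\qquad i\in S.$$

Put $h_0=\ell$. Suppose that at $\tau_r$ the leader is $h_{r-1}$, that $h_r$ is chosen, and that the alternatives not hidden have counts $(m_i+o_\varepsilon(1))b$. Once $h_r$ has $C\sqrt b$ observations, for a suitable $C$, its sample mean exceeds all the others. Before then, and after its second observation, there are two possibilities at each stage.

- If $h_r$ leads, it is sampled because (3.1) holds.
- If $h_{r-1}$ leads, then $z_{h_r}\le(1+k\varepsilon)\sqrt{b/2}+O(b^{1/4})<0.8\sqrt b$. Every other challenger has $z_i\ge0.9\sqrt b$.

Thus only $h_r$ and $h_{r-1}$ are sampled in this period, each $O(\sqrt b)$ times.

Afterward, $h_r$ is sampled until (3.1) fails. At that stage,
$$N_{h_r}/\lambda_{h_r}=(\sqrt2+o(1))N_{h_{r-1}}/\lambda_{h_{r-1}}.$$
For $r<k$, condition (4.1) now gives $z_i\ge(1+c)\sqrt b$ for every challenger that is not hidden, with $c$ independent of small $\varepsilon$. Hence $h_{r+1}$ is chosen next. By induction, $\tau_k=(T'+o_\varepsilon(1))b$, where $T'=\sum_{i\ne h_k}m_i$.

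Choose $b=(1+o_\varepsilon(1))n/T'$ as follows. If $h_k=1$, arrange that $\tau_k>n$. Otherwise, arrange that $\varepsilon n\le n-\tau_k=o_\varepsilon(1)n$, so that $h_k$ leads at stage $n$. In both cases selection is incorrect.

The run uses at most $(m_i+o_\varepsilon(1))b$ observations of $i\ne h_k$ and $o_\varepsilon(1)b$ of $h_k$. Only these need satisfy the stated properties. Under mean $\nu_i$, the condition on all running averages has positive probability. A change of measure, together with the normal density of the $k$ initial observations, gives

$$-\log P_n\le\frac b2\Big(k+\sum_{i\in S}\frac{m_i(\nu_i-\mu_i)^2}{\lambda_i^2}+o_\varepsilon(1)\Big).$$

This completes the proof.

### A.2. Proof of Lemma 4.4

Let $J\ne1$ be selected, and put $L_0=(\mu_1+\mu_2)/2-\delta/4$. In each case below, the unspecified coordinates of $\nu$ equal those of $\mu$, and we apply (4.2).

- If $J=2$, replace $\mu_1,\mu_2$ by their average with weights $N_1,N_2$. The energy falls by at least $\Delta_2^2N_1N_2/(N_1+N_2)\ge\delta^2\min(N_1,N_2)/2$.
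- If $J\ge3$ and $\theta_J\ge L_0$, put $\nu_J=\mu_1$. The energy falls by $N_J(\mu_1-\mu_J)(2\theta_J-\mu_1-\mu_J)\ge\delta^2N_J$.
- If $J\ge3$ and $\theta_J<L_0$, then $\theta_1<L_0$. Put $\nu_1=\mu_2$. The energy falls by $N_1\Delta_2(\mu_1+\mu_2-2\theta_1)\ge\delta^2N_1/2$.

Relabel in decreasing order of $\nu$. Outside the top pair, each alternative keeps its rank or moves down one place, and the gap above it does not shrink. This gives the bound on $g_j$.

The smaller count in the top pair is at most $2(E(\mu)-E(\nu))/\delta^2$. By Lemma 4.1(a), the larger exceeds it by at most $U_3$. This proves (4.7).

### A.3. Proof of Lemma 4.5

By homogeneity, assume that $E(\nu)\le1$; we prove the bounds with $E(\nu)$ replaced by 1. We first split the energy over the gaps. Define

$$u_i^2=\int(\xi_i-\nu_i)_+^2,\qquad d_i(a)^2=\int(a-\xi_i)_+^2\quad(a\le\nu_i),$$
$$d_{ij}^2=d_i(\nu_{j-1})^2-d_i(\nu_j)^2\quad(i<j),\qquad A_j=u_j^2+\sum_{i<j}d_{ij}^2 .$$

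Alternative $i$ has energy $E_i=u_i^2+d_i(\nu_i)^2$, and $\sum_{j\ge3}A_j\le1$. The function $y\mapsto(\nu_{j-1}-y)_+^2-(\nu_j-y)_+^2$ is convex and nonnegative. Jensen's inequality gives, at every checkpoint,

$$\sqrt{N_i}(\theta_i-\nu_i)\le u_i,\qquad\sqrt{N_i}(a-\theta_i)\le d_i(a),\qquad\sqrt{N_i}\min(g_j,\nu_{j-1}-\theta_i)\le d_{ij}. \tag{A.1}$$

Put $U_{M+1}=0$ and $p_j=(N_j^2-U_{j+1}^2)_+^{1/2}$, so that

$$U_j^2\le2U_{j+1}^2+p_j^2. \tag{A.2}$$

If $j$ was last chosen as a challenger to a leader $\ell>j$, then $p_j=0$. Call $j\ge3$ *contested* if $p_j>0$ and it was last chosen as a challenger to a leader $\ell<j$. For such $j$, we have $U_j^2\le2N_j^2$.

**Uncontested alternatives.** If $p_j>0$, then $j$ is the leader at its checkpoint. There, (3.1) gives $p_j\le\min(N_j,Y)$ with $Y=\sum_{i<j}N_i$. Let $a$ be $\theta_j-\nu_j$ truncated to $[0,g_j]$. Since all $\theta_i\le\theta_j$, (A.1) yields

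$$A_j\ge N_ja^2+Y(g_j-a)^2\ge g_j^2p_j/2. \tag{A.3}$$

**Contested alternatives.** Let $\ell$ be the leader at the checkpoint of $j$. Take any $i\ne\ell$ with $\nu_i\ge\nu_\ell$; one exists because $\nu_1=\nu_2$. Since $N_j\le N_\ell$, we have $\theta_\ell-\theta_j\le z_j\sqrt{2/N_j}$. Thus (A.1) gives

$$g_j\sqrt{N_j}\le u_j+d_{\ell j}+\sqrt2\,z_j,\qquad\text{and}\quad z_j\le z_i\le d_i(\nu_\ell)\ \text{ if }\theta_\ell\le\nu_\ell. \tag{A.4}$$

If $\theta_\ell>\nu_\ell$, put $y=\sqrt{N_\ell}(\theta_\ell-\nu_\ell)\le u_\ell$ and $r=N_j/N_\ell\le1$. Then $z_j\le z_i\le y/\sqrt2+d_i(\nu_\ell)$, and
$$(\nu_\ell-\nu_j)\sqrt{N_j}\le u_j+\sqrt{1+r}\,z_j-\sqrt r\,y .$$
It follows that

$$(\nu_\ell-\nu_j)\sqrt{N_j}\le u_j+u_\ell/\sqrt2+\sqrt2\,d_i(\nu_\ell)\qquad\text{if }\theta_\ell>\nu_\ell. \tag{A.5}$$

If $\theta_\ell\le\nu_\ell$, the same bound holds with $d_\ell(\nu_\ell)$ in place of $u_\ell/\sqrt2$. In both cases,

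$$(\nu_\ell-\nu_j)^2N_j\le4(u_j^2+E_\ell+E_i)\le4. \tag{A.6}$$

**Part (a).** Let a tilde on a quantity indexed by $j$ denote multiplication by $\omega2^{j/2}$. Then (A.2) becomes $\tilde U_j^2\le\tilde U_{j+1}^2+\tilde p_j^2$. For uncontested $j$, (A.3) gives $\tilde p_j\le A_j$. For contested $j$, (A.6) gives $\tilde N_j\le2$ and $\tilde U_j^2\le8$. Iterating from $j$ to the next contested index, or to $M+1$, gives $\tilde U_j^2\le8+\sum_iA_i^2\le9$.

**Part (b).** Write $x=x_M\ge2$ and fix $j$. Let $m$ be the first contested index in $\{j,\dots,M-1\}$, or $m=M$ if there is none. Put $s=\sum_{3\le i<m}A_i\le1$, so that $s=0$ if $m=3$. By (A.2) and (A.3), $U_j^2\le2^{m-j}(U_m^2+2s^2)$. It suffices to prove

$$U_m^2+2s^2\le2^{M-m}x^2. \tag{A.7}$$

If 3 is contested, label the top pair so that its leader is 2. Any contested $i$ whose leader $\ell$ is not $i-1$ then has $\nu_\ell-\nu_i\ge2$, and so $N_i\le1$ by (A.6).

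First suppose that $m=M$. We claim that $N_M\le x(1-s/2)$. This follows from (A.3) if $M$ is uncontested, and is immediate if $N_M\le1$. Otherwise its leader is $M-1$. Put
$$F=u_M^2+\sum_{i<M}d_i(\nu_{M-1})^2\le1-s.$$
Average (A.4) or (A.5) over $i\le M-2$ and apply Cauchy–Schwarz. In the first case, $N_M\le xF$. In the second,
$$N_M\le\big(\sqrt{(x-1)F}+u_{M-1}/\sqrt2\big)^2\le x(F+u_{M-1}^2/2)\le x(1+F)/2 .$$
This proves the claim. The convex function $x^2(1-s/2)^2+2s^2$ is at most $x^2$ at both $s=0$ and $s=1$, so (A.7) follows.

Now suppose that $m<M$. If $N_m\le1$, (A.7) is immediate, so we may assume that the leader of $m$ is $m-1$. Put
$$\beta=\sum_{i>m}u_i^2+\sum_{i\ge m}d_i(\nu_i)^2+d_{m-1}(\nu_m)^2.$$
None of this energy appears in (A.4) or (A.5) for $m$. Averaging over $i\le m-2$ as before gives the first of the bounds

$$N_m\le x_m(1-\beta),\qquad p_q\le1+5\beta\quad(q>m). \tag{A.8}$$

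For the second, only two cases need checking.

- Suppose that $q$ is contested with leader $q-1$. Take $i=m-1$. Then (A.4) gives $N_q\le4\beta$, or (A.5) gives $N_q\le6(u_q^2+d_{m-1}(\nu_m)^2)+u_{q-1}^2\le1+5\beta$.
- Suppose that $q$ is the leader at its checkpoint. If $\theta_q\ge\nu_{q-1}$, then $N_q\le\beta$. Otherwise each $i\le q-2$ has $\theta_i\le\nu_i-1$, so these alternatives have total count at most 1. Also, $\min(N_q,N_{q-1})\le(u_q+d_{q-1}(\nu_{q-1}))^2\le2\beta$ at that checkpoint. Hence $p_q\le1+2\beta$.

It remains to verify (A.7) numerically.

- *$m\le M-3$.* Here $U_m^2+2s^2\le2x_m^2+2s^2\le32\le8x^2$.
- *$m=M-2$, $M\ge6$.* Here $x_m\le6x/5$, so $2x_m^2+2\le4x^2$.
- *$m=3$, $M=5$.* The right side of (A.7) is $256/9>28$. If $\beta\ge1/10$, then $U_3^2\le2(3.6)^2<26$. Otherwise, (A.2) and (A.8) give $U_3^2\le16+3(1.5)^2<23$.
- *$m=M-1$.* By (A.8), $N_M\le N_m\le x_m$ and $N_M\le6-5N_m/x_m$. Maximizing over this polygon gives $U_m^2\le\max(x_m^2+1,2y^2)$, where $y=6x_m/(x_m+5)$. For $M=4$, this is $17<18=2x^2$. For $k=M-2\ge3$, we have $x=2+2/k$, $x_m\le2+3/k$ and $y=12k/(7k-5)\le6x/7$. Thus $x_m^2+3\le2x^2$ and $2y^2+2\le2x^2$.

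**Part (c).** Fix $K\ge5$ and put $\sigma=\sum_{i\le K}E_i$. For $j>2K$, define
$$B_j=u_j^2+\sum_{K<i<j}d_{ij}^2,\qquad\sigma_j=\sum_{i\le K}d_{i,j-1}^2.$$
Then $\sum_j B_j+\sigma\le1$ and $\sum_j\sigma_j\le\sigma$.

Let $j>2K$ be uncontested, with $p_j>0$. If $\theta_j\ge\nu_{j-1}$ at its checkpoint, then $\tilde p_j\le B_j$. Otherwise, (A.1) bounds the total count of $1,\dots,K$ there by $\sigma_j/g_{j-1}^2$. Applying the argument for (A.3) to the remaining alternatives gives $p_j\le2B_j/g_j^2+\sigma_j/g_{j-1}^2$. Thus every uncontested $j>2K$ satisfies

$$\tilde U_j\le\tilde U_{j+1}+B_j+\sigma_j/\sqrt2. \tag{A.9}$$

Next let $j>2K$ be contested. If its leader satisfies $\ell\le K$, then
$$\nu_\ell-\nu_j\ge(2\omega2^{j/2})^{1/2}\sum_{r=0}^52^{-r/4}\ge4(2\omega2^{j/2})^{1/2},$$
and (A.6) gives $\tilde N_j\le(u_j^2+\sigma)/8$.

If $\ell>K$, the failure of (3.1) implies that some $i\le K$ has $E_i+(N_i/N_\ell)^2\le2/K$. For that $i$,
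$$z_j\le z_i\le d_i(\nu_\ell)+u_\ell\sqrt{N_i/N_\ell}\le\zeta:=2(2/K)^{1/4}.$$
Now (A.4) gives $\tilde N_j\le(\sqrt{B_j}+\zeta)^2$.

In both cases $\tilde N_j\le B_j+\sigma/8+\varepsilon_K$, where $\varepsilon_K=2\zeta+\zeta^2$. Since $\tilde U_j^2=\tilde N_j^2+\tilde U_{j+1}^2/2$, the triangle inequality gives

$$\tilde U_j\le B_j+\max\big\{\tilde U_{j+1},\sqrt2(\sigma/8+\varepsilon_K)\big\}. \tag{A.10}$$

Iterating (A.9) and (A.10), we obtain, for $j>2K$,
$$\tilde U_j\le\sum_iB_i+\Big(\frac1{\sqrt2}+\frac{\sqrt2}8\Big)\sigma+\sqrt2\,\varepsilon_K\le1+\sqrt2\,\varepsilon_K .$$
By (A.2), (A.3) and (A.6), the indices $j\le2K$ add at most $\sum_{j\le2K}4\omega2^{j/2}/g_j^2$. Choose $K$ large, and then require $\min_jg_j$ to be large. This completes the proof.
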